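# THE AUGMENTED BLOCK DIAGONAL PRECONDITIONER WITHOUT SYMMETRY: EIGENVALUE REGIONS, GMRES RATES, AND A STAGNATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub, Greif, and Varah showed that preconditioning a saddle point matrix by the augmented block $M=A+BWB^T$ and its exact Schur complement confines the eigenvalues to two fixed intervals, provided that $A$ is symmetric positive semidefinite. We allow $A$ to be nonsymmetric and indefinite, assuming that $W$ is symmetric positive semidefinite and that $M$ has a positive definite symmetric part. For classes of problems defined by a convex constraint on the numerical range of the pencil $(A,BWB^T)$, we find all attainable eigenvalues. We also determine, up to a constant factor, the worst-case residual of full GMRES at every step, in the norm that generalizes the MINRES norm. In particular, let $A+\omega BWB^T$ have a positive semidefinite symmetric part. If $\omega<4/5$, GMRES converges at an explicit rate independent of the dimensions, of $W$, and of the skew-symmetric part of $A$. If $\omega\ge 4/5$, it can stagnate for any prescribed number of steps.

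**Key words.** saddle point systems, augmentation, block preconditioning, GMRES, numerical range

**AMS subject classifications.** 65F08, 65F10, 15A60, 30E10

## 1. Introduction.

We are concerned with real linear systems of the form

$$
\mathcal H u=b,\qquad \mathcal H=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}, \tag{1.1}
$$

where $A$ is $n\times n$ and $B$ is $n\times m$ of rank $m$. Given a symmetric positive semidefinite $m\times m$ matrix $W$, set

$$
M=A+BWB^T,\qquad S=B^TM^{-1}B,\qquad \mathcal M=\begin{pmatrix}M&0\\0&S\end{pmatrix},\qquad T=\mathcal M^{-1}\mathcal H. \tag{1.2}
$$

Our standing assumption is that *the symmetric part of $M$ is positive definite*.

Golub, Greif, and Varah [10, Theorem 2.5] proved that if $A$ is symmetric positive semidefinite, then the eigenvalues of $T$ lie in

$$
[-1,-1/\varphi]\cup[1,\varphi],\qquad \varphi=(1+\sqrt5)/2. \tag{1.3}
$$

They also found the multiplicities of $\pm1$. As a consequence, MINRES converges at a rate that depends on neither the problem nor $W$.

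More is known for special weights. If $W=0$, then $T$ is annihilated by the cubic

$$
\chi(\nu)=(1-\nu)(1+\nu-\nu^2), \tag{1.4}
$$

with or without symmetry [15]. In the symmetric semidefinite case there are two distinct eigenvalues when $A$ has nullity $m$ [13], and at most four when the rank of $W$ equals the nullity of $A$ [2]. Spectral analyses of related augmentation preconditioners appear in [3, 16], and block diagonal preconditioners built from a general splitting of a nonsymmetric $A$ are analyzed in [7].

For nonsymmetric problems, eigenvalues alone do not control GMRES [12], and convergence proofs usually rest on the field of values of the preconditioned matrix. See [1] for block triangular augmented Lagrangian preconditioners. Chen and Greif [4] treat block preconditioners for which the field of values contains the origin, but they require the skew-symmetric part of the preconditioned matrix to be small. We know of no earlier bound for (1.2), with general $W$, that is uniform over nonsymmetric $A$. One obstacle is that the field of values of $T$ can contain arbitrarily large disks, even when the symmetric part of $A$ is positive semidefinite (Example 4.2).

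In this paper we remove both symmetry and semidefiniteness from the theorem of [10], and we determine how far its convergence guarantee extends. We replace these hypotheses by the requirement that the quotients $x^*Ax/x^*BWB^Tx$ lie in a given set $\Sigma$. This set is closed, convex, symmetric about the real axis, contained in $\operatorname{Re}\lambda>-1$, and invariant under translation to the right. The setting of [10] corresponds to $\Sigma=[0,\infty)$.

The outcome is decided by the single point

$$
\lambda_*=\frac{-4+2i}{5}.
$$

If $\lambda_*\notin\Sigma$, the worst-case relative residual after $k$ steps of full GMRES, in the norm (2.1), lies between $\rho^k$ and $C\rho^k$. Here $\rho<1$ and $C$ depend only on $\Sigma$, and we give a formula for $\rho$. If $\lambda_*\in\Sigma$, the worst-case relative residual equals 1 for every $k$. For example, $\rho\approx0.488$ for symmetric positive semidefinite $A$, and $\rho\approx0.678$ when only the symmetric part of $A$ is positive semidefinite. As in [10], the blocks of $\mathcal M$ are applied exactly and roundoff is ignored.

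Section 2 identifies the eigenvalues and shows that the factor $\chi(T)$ removes the unbounded part of $T$. Section 3 contains the main result, Theorem 3.3, and the formula for the rate. Examples follow in section 4 and concluding remarks in section 5.

## 2. The block diagonal preconditioner.

For a real matrix $X$ with positive definite symmetric part, write $\|v\|_X^2=\operatorname{Re}v^*Xv$. Norms without a subscript are Euclidean. For every $y$,

$$
\operatorname{Re}y^*Sy=\|M^{-1}By\|_M^2,
$$

so $S$ and $\mathcal M$ also have positive definite symmetric parts.

By GMRES we mean the unrestarted, left-preconditioned method in the inner product given by the symmetric part of $\mathcal M$. Its residuals $r_k=b-\mathcal Hu_k$ satisfy

$$
(r_k^T\mathcal M^{-1}r_k)^{1/2}=\|\mathcal M^{-1}r_k\|_{\mathcal M}=\min_{p\in\Pi_k}\|p(T)\mathcal M^{-1}r_0\|_{\mathcal M}, \tag{2.1}
$$

where $\Pi_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$. For symmetric $A$ the iterates are those of preconditioned MINRES.

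Call a nonempty set $\Sigma\subset\{\operatorname{Re}\lambda>-1\}$ *admissible* if it is closed, convex, symmetric about the real axis, and satisfies $\Sigma+[0,\infty)\subset\Sigma$. Then $\Sigma\cap\mathbb R=[-\omega,\infty)$ for some $\omega<1$, and $\operatorname{Re}\lambda\ge-\omega$ on $\Sigma$. Put $\beta=1/(1-\omega)$.

Let $\mathcal C(\Sigma)$ be the class of all triples $(A,B,W)$, of any dimensions, that satisfy the assumptions of section 1 and

$$
\frac{x^*Ax}{x^*BWB^Tx}\in\Sigma\qquad\text{for all }x\in\mathbb C^n\text{ with }WB^Tx\ne0. \tag{2.2}
$$

Every triple in this class satisfies

$$
x^*BWB^Tx\le\beta\|x\|_M^2\qquad\text{for all }x. \tag{2.3}
$$

For the half-plane $\Sigma_\omega=\{\operatorname{Re}\lambda\ge-\omega\}$, condition (2.2) says that $A+\omega BWB^T$ has a positive semidefinite symmetric part. Every triple satisfying our standing assumption therefore belongs to $\mathcal C(\Sigma_\omega)$ for some $\omega<1$.

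Finally, define $h(\lambda)=\lambda/(1+\lambda)$, $J(\nu)=\nu-1/\nu$, and the compact sets

$$
\Lambda=h(\Sigma)\cup\{1\},\qquad \Omega=J^{-1}(\Lambda). \tag{2.4}
$$

The critical values of $J$ are $J(\pm i)=\pm2i$, and $h(\lambda_*)=2i$. This is the origin of the point $\lambda_*$.

### 2.1. Spectral properties of the preconditioned matrix.

Let $m_0$ be the rank of $W$, factor $W=LL^T$ with $L$ of size $m\times m_0$, and set

$$
G=BL,\qquad Z=L^TSL=G^TM^{-1}G.
$$

The matrix $Z$ has a positive definite symmetric part, so $R=Z^{-1}-I$ is defined, and $I-Z=h(R)$. If $W=0$, these matrices are empty.

**LEMMA 2.1.** *If $(A,B,W)\in\mathcal C(\Sigma)$, then the numerical range of $R$ lies in $\Sigma$, and $\|Z\|\le\beta$.*

*Proof.* Given $s\neq0$, let $x=M^{-1}GZ^{-1}s$. Then $G^Tx=s$, and so

$$
x^*BWB^Tx=s^*s,\qquad x^*Mx=s^*Z^{-1}s,\qquad x^*Ax=s^*Rs.
$$

The first claim follows from (2.2). It implies $\operatorname{Re}s^*Z^{-1}s\ge\|s\|^2/\beta$, which gives the second. ∎

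Each $x$ has a unique decomposition $x=z+M^{-1}Bw$ with $B^Tz=0$, namely the one with $w=S^{-1}B^Tx$. Since $M^{-1}A=I-M^{-1}BWB^T$, the action of $T$ on $(x,y)$ in these coordinates is

$$
T:\ (z,w,y)\longmapsto\big(z,\ (I-WS)w+y,\ w\big). \tag{2.5}
$$

This leads to the quadratic eigenvalue relation of [10], which does not depend on symmetry.

**THEOREM 2.2.** *Let $\Sigma$ be admissible. The union of the spectra of $T$ over the class $\mathcal C(\Sigma)$ is exactly $\Omega\cup\{1\}$. If the symmetric part of $A$ is positive semidefinite, the eigenvalues $1$ and $-1$ have algebraic multiplicities $n-m+\operatorname{nullity}(A)$ and $\operatorname{nullity}(A)$, respectively.*

*Proof.* The eigenvalues of $WS$ are those of $Z$ together with $m-m_0$ zeros. By (2.5),

$$
\det(\nu I-T)=(\nu-1)^{n-m}(\nu^2-\nu-1)^{m-m_0}\prod_{j=1}^{m_0}(\nu^2-\mu_j\nu-1), \tag{2.6}
$$

where the $\mu_j$ are the eigenvalues of $h(R)$. They lie in $\Lambda$ by Lemma 2.1, so the spectrum lies in $\Omega\cup\{1\}$.

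Conversely, let $\nu\in\Omega$ and $\mu=J(\nu)$. Define the *model problem for $\nu$* by

$$
(A,B,W)=\big(h^{-1}(\mu),1,1\big)\ \text{ if }\mu\ne1,\qquad (A,B,W)=(1,1,0)\ \text{ if }\mu=1. \tag{2.7}
$$

Here complex numbers are regarded as real $2\times2$ matrices acting on $\mathbb C\cong\mathbb R^2$. In the first case $A$ is normal, and its eigenvalues $h^{-1}(\mu)$ and $h^{-1}(\bar\mu)$ lie in $\Sigma$. In both cases the triple belongs to $\mathcal C(\Sigma)$, and $T$ is a complex linear map of $\mathbb C^2$ with characteristic polynomial $\zeta^2-\mu\zeta-1$. Hence $\nu$ is an eigenvalue. The eigenvalue 1 occurs for $A=I$, $W=0$, $n>m$.

For the multiplicities, note that $\pm1$ are roots of $\nu^2-\mu\nu-1$ exactly when $\mu=0$. If the symmetric part of $A$ is positive semidefinite, then so is that of $R$, by Lemma 2.1 with $\Sigma=\Sigma_0$. Thus $\ker R=\ker R^T$, and the eigenvalue zero of $R$ is semisimple. The maps $x\mapsto G^Tx$ and $s\mapsto M^{-1}Gs$ are mutually inverse between $\ker A$ and $\ker(I-Z)=\ker R$. So exactly $\operatorname{nullity}(A)$ of the $\mu_j$ vanish, and (2.6) gives the result. ∎

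For $\Sigma=[0,\infty)$ the set $\Omega$ is (1.3), and we recover [10, Theorem 2.5]. For $\Sigma=\Sigma_0$ it consists of the two ovals $|\nu-1/\nu-1/2|\le1/2$, which meet the real axis in (1.3).

### 2.2. Polynomials in the preconditioned matrix.

The norm $\|T\|_{\mathcal M}$ need not be bounded on $\mathcal C(\Sigma)$, because the coordinate $w$ is not controlled by $\|x\|_M$. The next lemma shows that multiples of the polynomial (1.4) do not suffer from this. Define

$$
\widehat T=\begin{pmatrix}I-Z&I\\ I&0\end{pmatrix},\qquad
\mathcal U=\begin{pmatrix}M^{-1}G&0\\0&L\end{pmatrix},\qquad
\mathcal V=\begin{pmatrix}G^T&0\\0&L^TS\end{pmatrix}.
$$

**LEMMA 2.3.** *Let $(A,B,W)\in\mathcal C(\Sigma)$, let $q$ be a polynomial, and put $f(\nu)=\nu(1-\nu)q(\nu)$. Then*

$$
\chi(T)q(T)=\mathcal U f(\widehat T)\mathcal V\qquad\text{and}\qquad \|\chi(T)q(T)\|_{\mathcal M}\le\beta\,\|f(\widehat T)\|.
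$$

*Proof.* In the coordinates of (2.5),

$$
\mathcal V(z,w,y)=(L^TSw,\,L^TSy),\qquad \mathcal U(u,v)=(0,Lu,Lv).
$$

Since $L^TS(I-WS)=(I-Z)L^TS$, we have $\mathcal VT=\widehat T\mathcal V$. With $w'=(I-WS)w+y$, two applications of (2.5) give

$$
(I+T-T^2)(z,w,y)=(z,\,WSw',\,WSw)=(z,0,0)+\mathcal U\mathcal VT(z,w,y).
$$

Vectors in the range of $I-T$ have $z=0$. Therefore

$$
\chi(T)q(T)=\mathcal U\mathcal V\,T(I-T)q(T)=\mathcal Uf(\widehat T)\mathcal V.
$$

It remains to bound the outer factors. By Lemma 2.1,

$$
\|\mathcal U(u,v)\|_{\mathcal M}^2=\operatorname{Re}u^*Zu+\operatorname{Re}v^*Zv\le\beta\big(\|u\|^2+\|v\|^2\big).
$$

By (2.3), applied to $x$ and to $M^{-1}By$,

$$
\|\mathcal V(x,y)\|^2=\|G^Tx\|^2+\|G^TM^{-1}By\|^2\le\beta\big(\|x\|_M^2+\|y\|_S^2\big).\qquad ∎
$$

We now use the theorem of Crouzeix and Palencia [5]. It states that if $F$ is a matrix-valued rational function with no poles in the numerical range of a matrix $R$, then $\|F(R)\|$ is at most $1+\sqrt2$ times the maximum of $\|F\|$ on that range. We apply it to $R$, whose numerical range is controlled, rather than to $T$.

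**THEOREM 2.4.** *Let $\Sigma$ be admissible with $\lambda_*\notin\Sigma$, and put*

$$
\kappa=\max_{\mu\in\Lambda}\left|\frac{\mu+2i}{\mu-2i}\right|^{1/2},\qquad c_\Sigma=(1+\sqrt2)\,\beta\kappa\max_{\nu\in\Omega}|\nu(1-\nu)|.
$$

*Then for every triple in $\mathcal C(\Sigma)$ and every polynomial $q$,*

$$
\|\chi(T)q(T)\|_{\mathcal M}\le c_\Sigma\max_{\nu\in\Omega}|q(\nu)|.
$$

*Proof.* The set $\Lambda$ is symmetric about the real axis and omits $\pm2i$, so $\kappa$ is finite. Let $T_\mu=\left(\begin{smallmatrix}\mu&1\\1&0\end{smallmatrix}\right)$, and let $f$ be as in Lemma 2.3.

The entries of $f(T_\mu)$ are polynomials in $\mu$, and the blocks of $f(\widehat T)$ are the same polynomials evaluated at $h(R)$. Thus $f(\widehat T)=F(R)$ with $F(\lambda)=f(T_{h(\lambda)})$. By Lemma 2.1 and [5],

$$
\|f(\widehat T)\|\le(1+\sqrt2)\max_{\mu\in\Lambda}\|f(T_\mu)\|.
$$

In the orthonormal basis $(1,\pm i)^T/\sqrt2$, the matrix $T_\mu$ becomes

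$$
\frac12\begin{pmatrix}\mu&\mu-2i\\ \mu+2i&\mu\end{pmatrix}.
$$

A diagonal similarity with condition number at most $\kappa$ makes the two off-diagonal entries equal, and the resulting matrix is normal. Its eigenvalues lie in $\Omega$. Hence $\|f(T_\mu)\|\le\kappa\max_\Omega|f|$, and Lemma 2.3 completes the proof. ∎

## 3. Worst-case convergence.

Let $\varepsilon_k(\Sigma)$ be the supremum of

$$
\|\mathcal M^{-1}r_k\|_{\mathcal M}\,/\,\|\mathcal M^{-1}r_0\|_{\mathcal M}
$$

over all triples in $\mathcal C(\Sigma)$ and all $r_0\ne0$. We compare it with

$$
E_k=\min_{p\in\Pi_k}\max_{\nu\in\Omega}|p(\nu)|.
$$

Since $\Omega$ is symmetric about the real axis, allowing complex coefficients would not change $E_k$.

### 3.1. Matching bounds and the stagnation threshold.

The lower bound adapts the standard argument for normal matrices [11].

**PROPOSITION 3.1.** *For every admissible $\Sigma$ and every $k$, there are a triple in $\mathcal C(\Sigma)$ and an initial residual for which the relative residual at step $k$ equals $E_k$. If $\Sigma$ is real, $A$ can be taken symmetric.*

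*Proof.* Let $p_*$ attain $E_k$. By the optimality condition for a maximum of convex functions, zero is a convex combination of the gradients, with respect to $p\in\Pi_k$, of $|p(\nu)|^2$ at finitely many points $\nu_j\in\Omega$ with $|p_*(\nu_j)|=E_k$. Denote the weights by $\tau_j$. Then $p_*$ minimizes the convex function $\sum_j\tau_j|p(\nu_j)|^2$ over $\Pi_k$, and the minimum is $E_k^2$.

Take the direct sum of the model problems (2.7) for the points $\nu_j$. Each quotient in (2.2) is a convex combination of points of $\Sigma$ plus a nonnegative number, so the direct sum belongs to $\mathcal C(\Sigma)$.

In the $j$th summand choose $v_j\in\mathbb C^2\cong\mathbb R^4$ with $Tv_j=\nu_jv_j$ and $\|v_j\|_{\mathcal M}^2=\tau_j$. The norm on this summand has the form $(\alpha_1|x|^2+\alpha_2|y|^2)^{1/2}$, so multiplication by a complex number scales it by the modulus. For $v=\bigoplus_jv_j$ and real $p$ we obtain

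$$
\|v\|_{\mathcal M}=1,\qquad \|p(T)v\|_{\mathcal M}^2=\sum_j\tau_j|p(\nu_j)|^2.
$$

Now take $r_0=\mathcal Mv$. If $\Sigma$ is real, every block of $A$ is a real multiple of the identity. ∎

Suppose next that $\lambda_*\notin\Sigma$. If $\Sigma$ has no interior, it is a ray and $\Lambda=[1-\beta,1]$. Otherwise $\Sigma$ is an unbounded convex region that is neither a strip nor the plane, and $\Lambda$ is a closed Jordan region.

In either case $\Lambda$ has a simply connected neighborhood that omits $\pm2i$. On it, $J$ has two univalent inverse branches $\nu_\pm$. Thus $\Omega$ is the disjoint union of $\Omega_\pm=\nu_\pm(\Lambda)$, which are two intervals or two Jordan regions.

The complement $D$ of $\Omega$ in the Riemann sphere is doubly connected and contains $0$ and $\infty$. Let $g$ be its Green's function, and define

$$
\rho=e^{-g(0,\infty)}\in(0,1). \tag{3.1}
$$

It is classical that $E_k^{1/k}\to\rho$; see [8]. We need the stronger estimate $E_k=O(\rho^k)$. Since $\Omega$ may have corners or cusps, we include a proof, which follows the method of Widom [18].

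We use the following fact about Faber polynomials [14], [9, Chap. I, §6]. Let $E$ be a closed Jordan region whose boundary is rectifiable and of bounded rotation, meaning that its tangent angle has bounded variation. Let $\Phi_j$ be the Faber polynomials of $E$. Then

$$
\max_E\Big|\sum_{j\ge0}f_j\Phi_j\Big|\le C_E\max_{|w|=1}\Big|\sum_{j\ge0}f_jw^j\Big| \tag{3.2}
$$

for every power series with radius of convergence greater than 1. For an interval, (3.2) holds with $C_E=3$, because for $j\geq1$ the polynomial $\Phi_j$ equals $w^j+w^{-j}$ in the Joukowski variable.

**LEMMA 3.2.** *If $\Sigma$ is admissible and $\lambda_*\notin\Sigma$, then $\rho^k\le E_k\le C'\rho^k$ for all $k$, where $C'$ depends only on $\Sigma$.*

*Proof.* The lower bound is the Bernstein–Walsh inequality $|p(0)|\le e^{kg(0,\infty)}\max_\Omega|p|$.

For the upper bound, we first check that (3.2) applies when $\Omega_\pm$ are Jordan regions. The convex curve $\partial\Sigma$ stays away from $-1$, and its length inside a disk of radius $t$ is at most $2\pi t$. Hence $\int_{\partial\Sigma}|1+\lambda|^{-2}|d\lambda|$ is finite, and $\partial\Lambda$ and $\partial\Omega_\pm$ are rectifiable. The tangent angle of $\partial\Omega_\pm$ is

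$$
\arg d\lambda-2\arg(1+\lambda)+\arg\nu_\pm'(h(\lambda)),\qquad\lambda\in\partial\Sigma.
$$

By convexity, the first term is monotone and bounded, and the second has bounded variation. The third is a smooth function evaluated along the rectifiable curve $\partial\Lambda$. So the rotation is bounded.

Let $\phi$ be harmonic in $D$, with boundary values 1 on $\partial\Omega_+$ and 0 on $\partial\Omega_-$. Its conjugate has a nonzero period around $\Omega_+$. Thus there are a constant $t_*$ and numbers $t_k\in[0,t_*]$ such that the conjugate of $kg(\cdot,\infty)+t_k\phi$ has period in $2\pi\mathbb Z$ around $\Omega_+$. Its period around $\infty$ is also in $2\pi\mathbb Z$. There is therefore a single-valued analytic function $F_k$ on $D\setminus\{\infty\}$, with a pole of order $k$ at $\infty$, such that

$$
|F_k|=e^{kg(\cdot,\infty)+t_k\phi}\ge1,\qquad |F_k(0)|\ge\rho^{-k}.
$$

Let $P_k$ be the polynomial part of $F_k$ at $\infty$, and let $\Psi_\pm$ map $|w|>1$ conformally onto the exterior of $\Omega_\pm$, fixing $\infty$. Fix $s_0>1$ so close to 1 that both maps send $1<|w|\le s_0$ into $D\setminus\{0\}$. For $\nu\in\Omega\cup\{0\}$ and $1<s\le s_0$, define

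$$
I_\pm(\nu)=\frac1{2\pi i}\oint_{|w|=s}F_k(\Psi_\pm(w))\,\frac{\Psi_\pm'(w)}{\Psi_\pm(w)-\nu}\,dw.
$$

These integrals do not depend on $s$. By Cauchy's theorem,

$$
P_k=I_++I_-\ \text{ on }\Omega,\qquad P_k(0)=F_k(0)+I_+(0)+I_-(0).
$$

We claim that $I_\pm=O(1)$ on $\Omega\cup\{0\}$, uniformly in $k$. On $\Omega_\mp\cup\{0\}$ this follows by letting $s\to1$. Indeed, the image contours have bounded length and stay away from $\nu$, while $|F_k|$ tends uniformly to a constant $\gamma\in[1,e^{t_*}]$.

To treat $\nu\in\Omega_\pm$, let $f=F_k\circ\Psi_\pm$. The reflection formula $f(w)=\gamma^2/\overline{f(1/\bar w)}$ extends $f$ analytically to $1/s_0\le|w|\le s_0$, and $|f|\le\gamma^2$ on $|w|=1/s_0$. The Laurent coefficients of $f$ thus satisfy $|f_{-j}|\le\gamma^2s_0^{-j}$, and

$$
\max_{|w|=1}\Big|\sum_{j\ge0}f_jw^j\Big|\le\gamma+\frac{\gamma^2}{s_0-1}.
$$

The generating function of the Faber polynomials of $\Omega_\pm$ is

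$$
\frac{\Psi_\pm'(w)}{\Psi_\pm(w)-\nu}=\sum_{j\ge0}\Phi_j(\nu)w^{-j-1}.
$$

Hence $I_\pm=\sum_{j\ge0}f_j\Phi_j$ on $\Omega_\pm$, and (3.2) proves the claim.

We conclude that $\max_\Omega|P_k|=O(1)$ and $|P_k(0)|\ge\rho^{-k}-O(1)$. For large $k$, the polynomial $P_k/P_k(0)$ gives the upper bound. The remaining values of $k$ are covered by enlarging $C'$. ∎

We can now prove the main result.

**THEOREM 3.3.** *Let $\Sigma$ be admissible, and let $\lambda_*=(-4+2i)/5$.*

1. *If $\lambda_*\notin\Sigma$, there is a constant $C$, depending only on $\Sigma$, such that*
$$
\rho^k\le\varepsilon_k(\Sigma)\le C\rho^k\qquad\text{for all }k,
$$
*with $\rho<1$ given by (3.1). More precisely, $E_k\le\varepsilon_k(\Sigma)\le c_\Sigma E_{k-3}$ for $k\ge3$.*

2. *If $\lambda_*\in\Sigma$, then for every $k$ there is a problem in $\mathcal C(\Sigma)$ on which GMRES makes no progress in the first $k$ steps. In particular, $\varepsilon_k(\Sigma)=1$ for all $k$.*

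*Proof of statement 1.* If $q\in\Pi_{k-3}$, then $\chi q\in\Pi_k$. So (2.1) and Theorem 2.4 give $\varepsilon_k\le c_\Sigma E_{k-3}$. Proposition 3.1 gives $\varepsilon_k\ge E_k$. Now apply Lemma 3.2, using $\varepsilon_k\le1$ for $k<3$.

*Proof of statement 2.* The set $\Sigma$ contains the segment from $\bar\lambda_*$ to $\lambda_*$, so $\Lambda$ contains a circular arc $\Gamma$ from $-2i$ to $2i$. The complement of $\Gamma$ in the sphere is simply connected and contains no critical value of $J$. Its preimage therefore consists of two disjoint domains, each mapped bijectively by $J$.

Since $J(0)=J(\infty)=\infty$, the points $0$ and $\infty$ lie in different domains. The one containing $0$ is bounded, and its boundary lies in $\Omega$. The maximum principle gives $E_k=1$, and Proposition 3.1 supplies the required problem. ∎

The upper bound comes from a bound on an operator norm. It therefore holds also for left-preconditioned GMRES in the Euclidean inner product, with the same $\rho$ and with $C$ multiplied by the square root of the condition number of $\mathcal M+\mathcal M^T$.

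### 3.2. A formula for the rate.

For two real intervals, the convergence factor has a classical expression in theta functions, going back to Achieser; see [17]. Our sets need not be real, but their invariance under $\nu\mapsto-1/\nu$ reduces the computation of $\rho$ to one value of a Riemann map.

Let $\psi$ map the exterior of $\Lambda$ conformally onto the unit disk, with $\psi(\infty)=0$ and $\psi(\bar\mu)=\overline{\psi(\mu)}$. Put $a=\psi(2i)$.

**THEOREM 3.4.** *Let $\Sigma$ be admissible with $\lambda_*\notin\Sigma$. There are unique numbers $\ell>0$ and $\sigma\in(0,1]$ such that, with $c_j=\cosh((j+\frac12)\ell)$,*

$$
\prod_{j\ge0}\Big(1-\frac1{c_j^2}\Big)^2=\frac{|a-\bar a|}{|1-a^2|},\qquad \prod_{j\ge0}\frac{c_j-\sigma}{c_j+\sigma}=|a|. \tag{3.3}
$$

*The rate in Theorem 3.3 is*

$$
\rho=\prod_{j\ge0}\Big(1-\frac{\sigma^2}{c_j^2}\Big). \tag{3.4}
$$

*Proof.* The first product in (3.3) is strictly increasing in $\ell$, and the second is strictly decreasing in $\sigma$. This gives uniqueness.

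For some $\ell>0$, the domain $D$ is conformally equivalent to the strip $|\operatorname{Im}\xi|<\pi/2$ modulo $\xi\mapsto\xi+2\ell$. The conformal automorphisms of this quotient are $\xi\mapsto\pm\xi+t$, and the anticonformal ones are $\xi\mapsto\pm\bar\xi+t$, with $t$ real.

The involution $\nu\mapsto-1/\nu$ of $D$ fixes exactly $\pm i$. After a translation it is therefore $\xi\mapsto-\xi$, and $i$ and $-i$ correspond to $0$ and $\ell$. Complex conjugation exchanges these two points and has fixed points, so it is $\xi\mapsto\ell-\bar\xi$. Replacing $\xi$ by $-\xi$ if necessary, we find that $\nu=\infty$ corresponds to $\ell/2+i\eta$ and $\nu=0$ to $-\ell/2-i\eta$, for some $|\eta|<\pi/2$. Set $\sigma=\cos\eta$.

Summing the Green's function of the strip over the translations shows that, in the variable $\xi$, the Green's function of $D$ is

$$
\frac12\sum_{j\in\mathbb Z}\log\frac{\cosh(\operatorname{Re}(\xi-\xi')+2j\ell)+\cos\operatorname{Im}(\xi+\xi')}{\cosh(\operatorname{Re}(\xi-\xi')+2j\ell)-\cos\operatorname{Im}(\xi-\xi')}.
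$$

Substituting the points just found, and using $\cosh((2j+1)\ell)=2c_j^2-1$, we obtain

$$
e^{-g(-i,i)}=\prod_{j\ge0}\Big(1-\frac1{c_j^2}\Big),\qquad
e^{-2g(\infty,i)}=\prod_{j\ge0}\frac{c_j-\sigma}{c_j+\sigma},\qquad
e^{-g(0,\infty)}=\prod_{j\ge0}\Big(1-\frac{\sigma^2}{c_j^2}\Big).
$$

The last identity is (3.4).

The function $\zeta(\nu)=\psi(J(\nu))$ is a proper map of degree two from $D$ onto the unit disk, and it takes the value $a$ doubly at $\nu=i$. Consequently

$$
e^{-2g(\nu,i)}=\left|\frac{\zeta(\nu)-a}{1-\bar a\zeta(\nu)}\right|.
$$

Since $\zeta(-i)=\bar a$ and $\zeta(\infty)=0$, the first two identities give (3.3). ∎

For sectors, and in particular half-planes, the threshold takes a simple form.

**COROLLARY 3.5.** *Let $\omega<1$ and $0\le\theta\le\pi/2$, and let $\Sigma$ be the closed sector $|\arg(\lambda+\omega)|\le\theta$. Then $\varepsilon_k(\Sigma)\to0$ if and only if*

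$$
5\omega<4+2\cot\theta,
$$

*where $\cot0=\infty$. For the half-plane $\Sigma_\omega$ the condition is $\omega<4/5$, and*

$$
1-\rho\sim\Big(\frac45-\omega\Big)^2\qquad\text{as }\omega\uparrow\frac45.
$$

*Proof.* The point $\lambda_*+\omega=(5\omega-4+2i)/5$ has argument at most $\theta$ exactly when $5\omega-4\ge2\cot\theta$. The first claim now follows from Theorem 3.3.

For $\Sigma_\omega$, the set $\Lambda$ is the disk with diameter $[1-\beta,1]$, and $\psi(\mu)=\beta/(2\mu-2+\beta)$. Thus $1/a=1+(1-\omega)(4i-2)$. With $\delta=4/5-\omega$, this gives

$$
|a|^{-2}=1+4\delta+20\delta^2,\qquad \frac{|a-\bar a|}{|1-a^2|}=\frac2{\sqrt{4+25\delta^2}}. \tag{3.5}
$$

As $\delta\downarrow0$, the first equation of (3.3) forces $\ell\to\infty$. Since $c_j\ge c_0e^{j\ell}/2$, the terms with $j=0$ then dominate, and

$$
\log\frac1{|a|}\sim\frac{2\sigma}{c_0},\qquad \log\frac1\rho\sim\frac{\sigma^2}{c_0^2}.
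$$

By (3.5), $\log(1/|a|)\sim2\delta$. Hence $\log(1/\rho)\sim\delta^2$. ∎

The corollary bears on the choice of weight. Suppose we know that $A+BW_0B^T$ has a positive semidefinite symmetric part, and we take $W=\gamma W_0$ with $\gamma>1$, subject to the standing assumption. This is the class $\mathcal C(\Sigma_{1/\gamma})$. For symmetric $A$, every such $\gamma$ gives uniform convergence. Without symmetry, the necessary and sufficient condition is $\gamma>5/4$.

## 4. Examples.

The examples below are analytical, and the decimal values are rounded evaluations of (3.3) and (3.4).

*Example 4.1.* Table 4.1 gives the rate for three classes. The first is that of [10]. There $\Lambda=[0,1]$ and $1/\psi(\mu)=t+\sqrt{t^2-1}$ with $t=2\mu-1$, the branch being the one of modulus greater than 1. The other two rows use (3.5).

TABLE 4.1. *Worst-case convergence factors.*

| $\Sigma$ | Typical hypothesis | $\ell$ | $\sigma$ | $\rho$ |
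|---|---|---|---|---|
| $[0,\infty)$ | $A=A^T\succeq0$ | 1.735 | 0.991 | 0.488 |
| $\Sigma_0$ | $A+A^T\succeq0$ | 2.310 | 0.985 | 0.678 |
| $\Sigma_{1/2}$ | $A+A^T+BWB^T\succeq0$ | 3.580 | 1.000 | 0.894 |

Thus an arbitrarily large skew-symmetric part increases the asymptotic worst-case iteration count by a factor of less than two over the symmetric case.

For $\Sigma_0$ it is also easy to give a weaker bound with explicit constants. Here $\beta=1$ and $|\mu-1/2|\le1/2$ on $\Lambda$, so $\kappa\le3^{1/4}$ and $|\nu|\le\varphi$ on $\Omega$. Moreover,

$$
|\nu(1-\nu)|=|1+(\mu-1)\nu|\le1+\varphi,
$$

so that $c_\Sigma<9$. Since $1+\nu/2-\nu^2=\nu(1/2-\mu)$, Theorem 2.4 applied to the powers of this quadratic yields

$$
\varepsilon_{2j+3}(\Sigma_0)\le9\,(\varphi/2)^j.
$$

*Example 4.2.* The field of values of $T$ cannot account for these bounds. Take

$$
A=\begin{pmatrix}1&t\\-t&0\end{pmatrix},\qquad B=e_2,\qquad W=1,
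$$

a triple in $\mathcal C(\Sigma_0)$. With $s=\sqrt{1+t^2}$ we have $S=s^{-2}$. The vectors $(e_2,0)$ and $(0,s)$ are orthonormal in the inner product of section 2, and the compression of $T$ to their span is

$$
\begin{pmatrix}1-s^{-2}&s^{-1}\\ s&0\end{pmatrix}.
$$

Hence $\|T\|_{\mathcal M}\ge s$, and the field of values of $T$ contains any given disk once $t$ is large enough. The bound of Theorem 2.4 is nevertheless independent of $t$.

*Example 4.3.* Stagnation at the threshold does not require ill conditioning. For $\Sigma_{4/5}$, the disk $\Lambda$ contains the segment $[-2i,2i]$, so $\Omega$ contains the unit circle. In the construction of Proposition 3.1, use the $(k+1)$st roots of unity with equal weights. For $p=\sum_lp_l\nu^l\in\Pi_k$,

$$
\sum_j\tau_j|p(\nu_j)|^2=\sum_lp_l^2\ge1,
$$

and GMRES makes no progress for $k$ steps. In this example $n=m=2k+2$ and $B=W=I$. The matrix $M$ is normal with condition number at most $\sqrt5$, and every eigenvalue of $T$ has modulus one.

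## 5. Conclusions.

The two intervals of [10] are the real case of a family of exact eigenvalue regions, indexed by admissible constraints on the numerical range of $(A,BWB^T)$. When the symmetric part of $M$ is positive definite, these regions determine the worst-case behavior of full GMRES in the norm (2.1) up to a constant factor, even though the preconditioned matrices need not be uniformly bounded. Convergence is uniform over a class exactly when the constraint set omits $(-4+2i)/5$. This covers every $A$ with a positive semidefinite symmetric part, and it allows indefiniteness up to the sharp level $\omega=4/5$.

Our analysis concerns the exact preconditioner and a zero (2,2) block in (1.1). The factorization in Lemma 2.3 uses both assumptions, and we make no claim for approximate blocks or for stabilized systems.
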